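# A Compact Exact Reformulation of the Chance-Constrained Set Multicover Problem with Integrality Gap $\ln\Delta+O(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chance-constrained set multicover problem (CC-SMCP) asks for a cheapest family of unreliable sets that covers every item $i$ at least $k_i$ times with probability at least $1-\epsilon_i$. Yao, Fan and Krokhmal gave an exact linear reformulation of exponential size. Its linear programming (LP) relaxation can be arbitrarily weak. We construct, in deterministic polynomial time, an exact reformulation of polynomial size that has no additional binary variables and has integrality gap at most $\ln\Delta+29$. Here $\Delta$ is the largest number of items that one set can cover. The construction also returns a solution within this factor of the LP bound. No demand or risk level is relaxed, and the factor is independent of the demands, the risk levels and the coverage probabilities. Unless P = NP, it is optimal up to an additive $O(\ln\ln\Delta)$. The main tool is a family of valid inequalities that extends knapsack-cover inequalities to Poisson binomial tail constraints. For unimodal probability rows and for facility location in the Euclidean plane, the same inequalities give a constant gap.

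*Keywords:* Integer programming, Set multicover, Chance constraints, Integrality gap, Approximation algorithms

## 1. Introduction

This paper studies the *chance-constrained set multicover problem* of Yao et al. (2024):

$$
\textbf{[CC-SMCP]}\qquad
\nu^*:=\min\Big\{c^\top x:\ \mathbb P\Big[\sum_{j\in[n]}\tilde a_{ij}x_j\ge k_i\Big]\ge 1-\epsilon_i\ \ \forall i\in[m],\quad x\in\{0,1\}^n\Big\}. \tag{1}
$$

There are $m$ items and $n$ sets. Set $j$ costs $c_j\ge0$, and the Bernoulli variable $\tilde a_{ij}$, with mean $p_{ij}$, records whether it covers item $i$. For each $i$, the variables $\tilde a_{i1},\dots,\tilde a_{in}$ are independent. Item $i$ has a demand $k_i\in[n]$ and a risk level $\epsilon_i\in(0,1)$. All data are rational. We assume that the problem is feasible, which means that the all-ones vector is feasible. Deterministic side constraints are discussed in Remark 5.

A typical application is the siting of emergency facilities, where a region needs several responding stations and each station may fail to reach it. In such applications a set usually reaches few items. We therefore state our bounds in terms of

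$$
N_i:=\{j:p_{ij}>0\},\qquad n_i:=|N_i|,\qquad \Delta:=\max_{j\in[n]}|\{i:j\in N_i\}|\le m .
$$

### 1.1. Literature review on chance-constrained set covering problems

When $k_i=1$, taking logarithms turns the chance constraint into one linear inequality (Haight et al. 2000, Fischetti and Monaci 2012, Ahmed and Papageorgiou 2013). No single inequality suffices in general for $k_i=2$. For example, take eight sets with probabilities $1,1,\frac12,\dots,\frac12$ and risk level $7/64$. The selections $\{1,2\}$ and $\{3,\dots,8\}$ are feasible, while $\{1,3,4,5\}$ and $\{2,6,7,8\}$ are infeasible. The two pairs of incidence vectors have the same sum.

For general demands, Yao et al. (2024, Theorem 1) obtained an exact linear reformulation by inclusion–exclusion. It uses $\sum_{\ell\ge k}\binom n\ell$ auxiliary variables for an item of demand $k$. They also truncated the expansion to obtain an outer-approximation algorithm. That algorithm terminates finitely, but it has no polynomial time bound and no guarantee on the quality of its intermediate bounds.

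Wu and Küçükyavuz (2019) gave an exact method for monotone chance constraints, based on exponentially many strengthened no-good cuts. For a partial covering problem, they also turned the classical recursion for Poisson binomial probabilities (Barlow and Heidtmann 1984) into a compact mixed-integer program. This device applies to CC-SMCP as well (Lemma 1), but by itself it leaves the integrality gap unbounded (Remark 1).

### 1.2. Literature review on approximation algorithms

Weighted set cover can be approximated within $\ln\Delta+1$ (Chvátal 1979). Unless P = NP, it cannot be approximated within $\ln\Delta-c_0\ln\ln\Delta$ for large $\Delta$, where $c_0$ is an absolute constant (Trevisan 2001).

For linear covering constraints with general coefficients and bounded variables, Carr et al. (2000) introduced knapsack-cover inequalities. With these, Kolliopoulos and Young (2005) obtained the ratio $O(\ln\Delta)$, Chen et al. (2021) obtained $\ln\Delta+O(\ln\ln\Delta)$, and Chekuri and Quanrud (2019) obtained $\ln\Delta+\ln\ln\Delta+O(1)$. These results are the closest to ours. They apply to CC-SMCP when all $k_i=1$, but they require linear constraints.

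For a single chance constraint of packing type, there are approximation schemes that relax the capacity or the risk level (Li and Yuan 2013, De 2018). Nemirovski and Shapiro (2007) used moment generating functions to build conservative approximations of chance constraints. We use these functions to obtain inequalities that every feasible solution satisfies. We know of no earlier logarithmic bound, on either an integrality gap or an approximation ratio, for problem (1) with general demands and probabilities.

### 1.3. Contributions

1. We strengthen Theorem 1 of Yao et al. (2024) in both size and LP strength. Our exact reformulation has $O(n+\sum_i n_ik_i)$ variables and constraints and integrality gap at most $\ln\Delta+29$. It comes with a deterministic approximation algorithm of the same ratio (Theorem 1). Thus the approximation threshold of CC-SMCP is $(1+o(1))\ln\Delta$.
2. We show that every infeasible selection has a linear certificate, accurate up to an absolute constant, even after an arbitrary part of the selection has been fixed (Lemma 2). This is the central step, and it yields the valid inequalities of Theorem 2.
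3. We obtain gap at most $14$ when the rows of $(p_{ij})$ are unimodal, and a constant gap for planar facility location with arbitrary distance decay (Theorems 3 and 4).

Section 2 presents the reformulation and the algorithm that constructs it. Section 3 treats the two special cases, and Section 4 concludes. Appendix A lists the standard results we use, and Appendix B contains the longer proofs.

## 2. Deterministic Reformulations and Solution Approaches

### 2.1. Equivalent reformulation

Let $X_i$ be the set of binary vectors that satisfy the chance constraint of item $i$. We drop the index $i$ when only one item is involved. Table 1 gives the remaining notation.

**Table 1.** Notation for one item

| Notation | Definition |
|---|---|
| $v(S)$ | $\sum_{j\in S}v_j$, for a vector $v$ |
| $Z_S$ | $\sum_{j\in S}\tilde a_j$ |
| sufficient set | $S\subseteq N$ with $\mathbb P[Z_S\ge k]\ge1-\epsilon$ |
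| ranking | a fixed linear order of $N$ along which $p_j$ is nonincreasing |
| prefix of $L\subseteq N$ | an initial segment of $L$ in the ranking |

A sufficient set stays sufficient when we add an element. It also stays sufficient when we replace a member by a nonmember that is ranked earlier. We call the second fact the *exchange property*.

We start with a compact description in the manner of Wu and Küçükyavuz (2019).

**Lemma 1.** *Number the elements of $N$ as $1,\dots,q$. Put $g_{j,0}:=1$ for $j\ge0$ and $g_{0,r}:=0$ for $r\ge1$. A binary vector $x$ belongs to $X$ if and only if there are real numbers $g_{j,r}$, for $j\in[q]$ and $r\in[k]$, such that*

$$
\begin{aligned}
g_{j,r}&\le(1-p_j)g_{j-1,r}+p_jg_{j-1,r-1}, && j\in[q],\ r\in[k],\\
g_{j,r}&\le g_{j-1,r}+p_jx_j, && j\in[q],\ r\in[k],\\
g_{q,k}&\ge1-\epsilon .
\end{aligned}\tag{2}
$$

**Remark 1** (Exact formulations can have unbounded gap). Take one item with $p=(1,\frac12,\frac12)$, $k=2$, $c=(0,0,1)$ and $1-\epsilon=\frac12+\delta$, where $0<\delta\le\frac14$. Only $(1,1,1)$ is feasible, so $\nu^*=1$. The vectors $(1,1,0)$ and $(1,1,1)$ have cover probabilities $\frac12$ and $\frac34$.

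Consider either system (2) or the reformulation of Yao et al. (2024), under either of their linearizations. Every binary vector extends to a point that satisfies all constraints except possibly the one containing $\epsilon$. At that point, the left side of this constraint equals the cover probability. Mixing the two extended points with weights $1-4\delta$ and $4\delta$ therefore gives an LP solution of cost $4\delta$. The gap is at least $1/(4\delta)$, although $\Delta=1$.

Our main theorem shows that $n$ further inequalities remove this weakness for all items at once.

**Theorem 1.** *Given an instance of CC-SMCP, one can compute in deterministic polynomial time a feasible solution $\hat x$ and a set $W$ of at most $n$ rational vectors in $[0,1]^n$ such that the program*

$$
\min\big\{c^\top x:\ (x,g^i)\text{ satisfies (2) for each }i\in[m],\quad w^\top x\ge1\ \ \forall w\in W,\quad x\in\{0,1\}^n\big\}\tag{3}
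$$

*has the following properties.*

*(a) Its feasible region projects onto exactly $\bigcap_iX_i$. It has $n$ binary variables, $\sum_in_ik_i$ continuous variables and at most $2\sum_in_ik_i+m+n$ linear constraints.*

*(b) The optimal value $\nu_{\rm LP}$ of its LP relaxation satisfies*

$$
\nu_{\rm LP}\le\nu^*\le c^\top\hat x\le(\ln\Delta+29)\,\nu_{\rm LP}.
$$

**Remark 2** (Optimality of the factor). Set cover is the case $p_{ij}\in\{0,1\}$ and $k_i=1$. By Trevisan (2001), the factor in Theorem 1 cannot be lowered to $\ln\Delta-c_0\ln\ln\Delta$ unless P = NP.

The rest of this section proves Theorem 1.

### 2.2. Valid inequalities

Suppose that the sets in $H$ are already selected. Write

$$
F_r:=\mathbb P[Z_H+r\le k-1],\qquad r=0,1,\dots,
$$

for the failure probability after $r$ further successes. If $H$ is insufficient, define

$$
R:=\min\{r:F_r\le\epsilon\}\in[k],\qquad D:=\ln(F_0/\epsilon)>0,\qquad\theta:=D/R. \tag{4}
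$$

Thus $R$ is the number of certain successes still needed, and $D$ is the remaining risk on a logarithmic scale.

**Lemma 2.** *Let $H,T\subseteq N$ be disjoint, and suppose that $H\cup T$ is insufficient. Then there is a vector $v\ge0$ on $N\setminus H$, nonincreasing along the ranking, such that*

*(i) $v(S)\ge1$ whenever $S\subseteq N\setminus H$ and $H\cup S$ is sufficient;*

*(ii) $v(T)\le10$.*

*The entries of $v$ can be computed to absolute error $1/(4n)$ in polynomial time.*

When $F_0\ge2\epsilon$, the weights are

$$
v_j=-\frac5D\,\ln\big(1-p_j+p_je^{-\theta}\big). \tag{5}
$$

The term $p_je^{-\theta}$ adapts the classical weight $-\ln(1-p_j)$ to multiple coverage: it caps the logarithmic contribution of one set at $D/R$. When $F_0<2\epsilon$, the weights combine a term linear in $p_j$ with a moment generating function for the upper tail.

**Remark 3** (Relationship to knapsack-cover inequalities). For a linear constraint $\sum_jA_jx_j\ge A_0$ with $A\ge0$, Lemma 2 holds with the residual weights $v_j=A_j/(A_0-A(H))$ of Carr et al. (2000). The lemma shows that such weights exist for the nonlinear chance constraint too, with the constant $10$ in place of $1$.

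We next use the exchange property to lower the largest coefficients. Fix an item $i$ and disjoint sets $H,T\subseteq[n]$. Call a vector $w\in[0,1]^n$ *light* for $(i,H,T)$ if

- $w$ vanishes outside $N_i\setminus H$ and is nonincreasing along the ranking on $N_i\setminus H$;
- $w_j\le\frac12$ for all $j\in T$;
- $w(T)\le11$.

**Theorem 2.** *If the selection $H\cup T$ violates the chance constraint of item $i$, then one can compute in polynomial time a rational vector $w$ that is light for $(i,H,T)$ and satisfies*

$$
w^\top x\ge1\qquad\text{for all }x\in X_i. \tag{6}
$$

### 2.3. Rounding

Let $\bar x\ge0$. Call a disjoint pair $(H,T)$ *safe* for item $i$ at $\bar x$ if $w^\top\bar x<1$ for every $w$ that is light for $(i,H,T)$. By Theorem 2, a safe pair either satisfies item $i$ or yields a valid inequality that cuts off $\bar x$. Enlarging $T$ within $[n]\setminus H$ preserves safety, because it can only shrink the family of light vectors.

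Safety depends on the probabilities only through the sets $N_i$ and their rankings. It has a simple sufficient condition.

**Lemma 3.** *If $|T\cap J|\ge\lfloor12\,\bar x(J)\rfloor$ for every prefix $J$ of $N_i\setminus H$, then $(H,T)$ is safe for item $i$ at $\bar x$.*

For a rational $\rho\ge1$, a *$\rho$-rounding* is a polynomial-time procedure that takes a rational $\bar x\ge0$ and returns disjoint sets $H,T$ such that

$$
H\supseteq\{j:\bar x_j\ge1\},\qquad c(H\cup T)\le\rho\,c^\top\bar x,\qquad (H,T)\text{ is safe for every item at }\bar x .
$$

**Lemma 4.** *There is a deterministic $\rho$-rounding with $\rho\le\ln\Delta+27$.*

The procedure follows the pattern of rounding with alteration (Srinivasan 2001, Chekuri and Quanrud 2019). It fixes the large coordinates, samples the others, and repairs the items that fail. In our setting the relevant inequality depends on the sample, so a tail bound for one fixed inequality is not enough. We use a maximal inequality to control all light vectors simultaneously. The cap of $\frac12$ makes the failure probability $O(e^{-\alpha})$ when the sampling probabilities are $\alpha\bar x_j$. This is why the ratio has no $\ln\ln\Delta$ term.

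### 2.4. Outer approximations

Algorithm 1 builds an outer approximation from the inequalities (6). At each trial point it finds either a cheaper feasible solution or a violated inequality. The use of rounding in place of exact separation goes back to Carr et al. (2000). The trial points follow the multiplicative-weights rule of Garg and Könemann (2007).

Given a $\rho$-rounding, put

$$
P:=\{j:c_j>0\},\qquad \gamma:=\frac1{\rho+2},\qquad K:=\lceil 2n/\gamma^2\rceil\,\lceil\log_2(2n)\rceil .
$$

> **Algorithm 1: Outer approximation by rounding**
>
> 1. If the selection $[n]\setminus P$ is feasible, return it with $W:=\varnothing$. Otherwise set $\hat x:=(1,\dots,1)$ and $d_j:=1$ for $j\in P$, and start an empty list of cuts.
> 2. Set $U:=c^\top\hat x$. Put $\bar x_j:=\dfrac{U\,d_j}{(\rho+1)\,c_j\,d(P)}$ for $j\in P$ and $\bar x_j:=1$ for $j\notin P$. Apply the rounding to $\bar x$ to obtain $(H,T)$.
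> 3. If $H\cup T$ is feasible, replace $\hat x$ by its incidence vector and go to step 2.
> 4. Otherwise apply Theorem 2 to a violated item, and append the resulting $w$ to the list. Set $\lambda:=\min\{c_j/w_j:w_j>0\}$, and replace $d_j$ by $d_j(1+\gamma\lambda w_j/c_j)$ for each $j\in P$.
> 5. If the list has fewer than $K$ entries, counting repetitions, go to step 2.
> 6. Find an optimal vertex of the dual of $\min\{c^\top x:x\ge0,\ w^\top x\ge1\text{ for all listed }w\}$. Return $\hat x$ and the set $W$ of cuts with positive multipliers.

**Proposition 1.** *Algorithm 1 runs in time polynomial in the input size and $\rho$. It returns a feasible $\hat x$ and at most $n$ valid inequalities such that*

$$
c^\top\hat x\le(\rho+2)\min\{c^\top x:\ x\ge0,\ w^\top x\ge1\ \ \forall w\in W\}.
$$

*Proof of Theorem 1.* Run Algorithm 1 with the rounding of Lemma 4. The cuts are valid, so Lemma 1 gives part (a). The LP relaxation of (3) contains all constraints of the linear program in Proposition 1, and $\rho+2\le\ln\Delta+29$. This gives part (b). ∎

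**Remark 4** (Dependence on the costs). The selection $W$ depends on $c$, but the inequalities (6) do not. Taken over all $i,H,T$, they give an exact formulation in the original variables, since the inequality with $T=\varnothing$ excludes the infeasible selection $H$. If $\bar x\ge0$ satisfies all of them, then Lemma 4 rounds it to a feasible solution. This formulation, of exponential size, therefore has gap at most $\ln\Delta+27$ for all $c\ge0$ simultaneously.

**Remark 5** (Side constraints). Program (3) remains exact when any side constraint $x\in B$ is added to both (1) and (3). Part (b) extends to side constraints $\sum_jA_jx_j\ge A_0$ with $A\ge0$, provided that each is counted as an item in $\Delta$. Indeed, the proof of Theorem 2 uses only monotonicity, the exchange property and Lemma 2. All three hold when the sets are ranked by $A_j$ (Remark 3). For arbitrary $B$, no feasible $\hat x$ can be found in polynomial time unless P = NP, because a cardinality budget already makes feasibility NP-complete.

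## 3. Stronger Bounds for Two Special Cases of CC-SMCP

Lemma 3 reduces rounding to a deterministic multicover problem on the prefixes. The reduction is similar in spirit to the use of priority covering problems by Chakrabarty et al. (2010). Given $\bar x\ge0$, put $H:=\{j:12\bar x_j\ge1\}$ and $y_j:=12\bar x_j$ for $j\notin H$. Consider the system

$$
z(J)\ge\lfloor y(J)\rfloor\ \text{ for every }i\text{ and every prefix }J\text{ of }N_i\setminus H,\qquad z\in[0,1]^{[n]\setminus H}. \tag{7}
$$

The vector $y$ satisfies (7). Suppose that we can find an integral solution of cost at most $\rho_0\sum_{j\notin H}c_jy_j$, where $\rho_0\ge1$. By Lemma 3, its support $T$ gives a $12\rho_0$-rounding. Proposition 1 then yields Theorem 1 with the factor $12\rho_0+2$.

### 3.1. Case when the probability rows are unimodal

A row is *unimodal* if $p_{i1},\dots,p_{in}$ is first nondecreasing and then nonincreasing. After renumbering the sets, all rows are unimodal when the items rank the sets in the same way, and in particular when $m=1$. They are also unimodal when the facilities lie along a line and coverage decays with distance.

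**Theorem 3.** *If every row of $(p_{ij})$ is unimodal, then Theorem 1 holds with $14$ in place of $\ln\Delta+29$.*

*Proof.* Rank each row by starting at its peak and merging its two monotone sides. Every prefix of $N_i\setminus H$ then consists of consecutive elements of $[n]\setminus H$. The matrix of (7) is an interval matrix, so it is totally unimodular. An optimal vertex is integral, and we may take $\rho_0=1$. ∎

### 3.2. Case of facility location in the plane

Let the sets be sites $s_j\in\mathbb Q^2$ and the items be demand points $o_i\in\mathbb Q^2$. Assume that $p_{ij}$ is a nonincreasing function of $\|o_i-s_j\|$. The function may depend on $i$. This is the Euclidean counterpart of the model in the case study of Yao et al. (2024).

**Theorem 4.** *For these instances, Theorem 1 holds with an absolute constant in place of $\ln\Delta+29$. The construction is randomized and takes expected polynomial time.*

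*Proof.* Rank the sites by $\|o_i-s_j\|^2+j\delta$, where the rational $\delta>0$ is small enough that it only breaks ties. Each prefix of $N_i\setminus H$ has the form

$$
\{j\notin H:\ \|o_i-s_j\|^2+j\delta\le r\}
$$

for some rational $r$. A site $j\notin H$ belongs to this prefix exactly when the point $(o_i,\ r-\|o_i\|^2)$ lies in the halfspace

$$
\{(o,\zeta)\in\mathbb R^2\times\mathbb R:\ \zeta\ge\|s_j\|^2-2s_j^\top o+j\delta\}.
$$

Hence (7) is a multicover problem for halfspaces in $\mathbb R^3$. Repeat the algorithm of Appendix A.3 until its cost is at most twice the bound on its expectation. By Markov's inequality, the expected number of attempts is at most two. This gives a constant $\rho_0$. ∎

## 4. Conclusion

CC-SMCP has an exact reformulation of polynomial size whose integrality gap is at most $\ln\Delta+29$. A feasible solution within this factor can be found in polynomial time. The guarantee differs from the classical one for set cover only by an additive constant, whatever the demands, risk levels and probabilities are.

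We have not optimized the constants or tested the inequalities computationally. Two theoretical questions remain. The first is whether a formulation of polynomial size that does not depend on $c$ can achieve the same gap for general demands. The second is whether the method extends to a joint chance constraint over all items.

## Appendix A. Preliminaries

### A.1. Log-concave sequences

A nonnegative sequence $(s_r)$ is *log-concave* if its support is an interval and $s_r^2\ge s_{r-1}s_{r+1}$ at every interior index. This property is preserved by reversal, by restriction to an interval, and by multiplication by a positive geometric sequence. A positive term that is at least as large as both of its neighbors is a global maximum.

The convolution of two finitely supported log-concave sequences is log-concave (Hoggar 1974). Hence the mass function of every $Z_S$ is log-concave. Convolving with a long block of ones shows that the partial sums and the tail sums of a finitely supported log-concave sequence are also log-concave.

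### A.2. Ville's maximal inequality

If $(Q_l)$ is a nonnegative supermartingale with initial value $1$, then $\mathbb P[\max_lQ_l\ge s]\le1/s$ for every $s>0$.

### A.3. Multicover by halfspaces

The following case of the LP rounding theorem of Bansal and Pruhs (2016) is used only in Theorem 4. Consider halfspaces in $\mathbb R^3$ with costs $c\ge0$, finitely many points with integer demands, and a fractional multicover $y$ with entries in $[0,1]$. A randomized polynomial-time algorithm finds a multicover that uses each halfspace at most once and has expected cost $O(1)\cdot c^\top y$.

## Appendix B. Proofs

### B.1. Proof of Lemma 1

For binary $x$, let $G_{j,r}:=\mathbb P[\sum_{l\le j}\tilde a_lx_l\ge r]$. These numbers have the prescribed boundary values and satisfy

$$
G_{j,r}=G_{j-1,r}+p_jx_j\,(G_{j-1,r-1}-G_{j-1,r}).
$$

The difference in parentheses lies in $[0,1]$. Hence $G_{j,r}$ is the smaller of the two upper bounds in (2), evaluated at $G$. If $x\in X$, then $g=G$ satisfies (2).

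Conversely, both upper bounds are nondecreasing in $g$. Induction on $j$ shows that every solution of (2) has $g\le G$. Thus $G_{q,k}\ge1-\epsilon$. ∎

The recursion also computes all Poisson binomial probabilities used below, exactly and in polynomial time.

### B.2. Proof of Lemma 2

The set $H$ is insufficient, so the quantities in (4) are defined. For $S\subseteq N\setminus H$, independence gives

$$
H\cup S\text{ is sufficient}\iff\mathbb E\,F_{Z_S}\le\epsilon. \tag{8}
$$

The numbers $F_r$ and $F_0-F_r$ are the tail sums and the partial sums of the sequence $(\mathbb P[Z_H=k-1-r])_{r\ge0}$. Both are therefore log-concave in $r\ge0$.

We first prove the bounds

$$
F_r\le F_0e^{D-\theta r}\quad(r\ge0),\qquad\qquad F_r\ge F_0e^{-2\theta r}\quad(0\le r<R). \tag{9}
$$

For $r\le R$, the first bound follows from $F_r\le F_0$. For $r>R$, log-concavity gives $F_r/F_0\le(F_R/F_0)^{r/R}\le e^{-\theta r}$. The second bound is trivial if $R=1$. If $R\ge2$, log-concavity and $F_{R-1}>\epsilon$ give

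$$
F_r/F_0\ge(F_{R-1}/F_0)^{r/(R-1)}\ge e^{-Dr/(R-1)}\ge e^{-2\theta r}.
$$

Put $\phi_j:=-\ln(1-p_j+p_je^{-\theta})$, so that $\mathbb E\,e^{-\theta Z_S}=e^{-\phi(S)}$. Since $H\cup T$ is insufficient, (8) and (9) give $\epsilon<F_0e^{D-\phi(T)}=\epsilon\,e^{2D-\phi(T)}$. Therefore

$$
\phi(T)<2D. \tag{10}
$$

**Case 1: $F_0\ge2\epsilon$.** Take $v:=5\phi/D$, as in (5). Property (ii) follows from (10).

For every $r\ge0$ we have

$$
F_r/\epsilon\ge e^{D-2\theta r}-e^{-D}.
$$

This follows from (9) when $r<R$, and the right side is nonpositive when $r\ge R$. If $H\cup S$ is sufficient, then (8) and Jensen's inequality give

$$
1\ge e^D\,\mathbb E\,e^{-2\theta Z_S}-e^{-D}\ge e^{D-2\phi(S)}-e^{-D}.
$$

Since $D\ge\ln2$ and $\ln\frac32\le\frac35\ln2$, it follows that

$$
2\phi(S)\ge D-\ln(1+e^{-D})\ge D-\ln\tfrac32\ge\tfrac25D .
$$

Thus $v(S)\ge1$.

**Case 2: $F_0<2\epsilon$ and $|T|<R$.** Take $v_j:=1/R$. If $|S|<R$, then $F_{Z_S}>\epsilon$ for every outcome, so $H\cup S$ is insufficient. This proves (i), and $v(T)<1$.

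**Case 3: $F_0<2\epsilon$ and $|T|\ge R$.** For $r\ge0$, define

$$
u_r:=\frac{F_0-F_r}{F_0-\epsilon},\qquad t_r:=\mathbb P[Z_T\ge r].
$$

Both sequences are log-concave. The first is nondecreasing with $u_0=0$, and the second is nonincreasing with $t_0=1$. By (8), the set $H\cup S$ is sufficient exactly when $\mathbb E\,u_{Z_S}\ge1$.

*Step 1: linear bounds.* Let $\kappa:=4\ln2$. The function $2s/(1-e^{-s})$ is increasing for $s>0$ and equals $\kappa$ at $s=\ln2$. In the present case $0<\theta\le D<\ln2$. From $\phi_j\ge p_j(1-e^{-\theta})$ and (10), we obtain

$$
p(T)\le\frac{2\theta R}{1-e^{-\theta}}\le\kappa R. \tag{11}
$$

For $r<R$, the second bound in (9) gives

$$
u_r\le\frac{1-e^{-2\theta r}}{1-e^{-D}}\le\frac{2D}{1-e^{-D}}\cdot\frac rR\le\frac{\kappa r}R. \tag{12}
$$

*Step 2: a geometric sequence between $u_r$ and $1/t_r$.* We find rational numbers $\tau\ge1$ and $b\ge1$ such that

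$$
u_r\le\tau^r/b\qquad\text{and}\qquad t_r\le b\,\tau^{-r}\qquad\text{for all }r\ge0. \tag{13}
$$

We have $u_R\ge1$. We also have $t_R>0$, because $T\subseteq N$ and $|T|\ge R$. Let $s$ be an index that maximizes $u_st_s$. Then $1\le s\le|T|$ and

$$
0<u_st_s\le\mathbb E\,u_{Z_T}<1 .
$$

Set

$$
\tau:=\max\Big\{\frac{u_{s+1}}{u_s},\ \frac{t_{s-1}}{t_s}\Big\}\ge1,\qquad b:=\frac{\tau^s}{u_s}.
$$

We claim that $\tau u_{s-1}\le u_s$ and $\tau t_{s+1}\le t_s$. The first claim follows from $u_{s+1}u_{s-1}\le u_s^2$ and $u_{s-1}t_{s-1}\le u_st_s$. The second follows from $u_{s+1}t_{s+1}\le u_st_s$ and $t_{s-1}t_{s+1}\le t_s^2$.

By these claims and the definition of $\tau$, the log-concave sequences $u_r\tau^{-r}$ and $t_r\tau^r$ each have a positive local maximum at $s$. These maxima are global. Hence $u_r\tau^{-r}\le1/b$ and $t_r\tau^r\le t_s\tau^s<b$, which proves (13). Taking $r=0$ in the last inequality gives $b\ge1$.

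*Step 3: the weights.* Put $\psi_j:=\ln(1+(\tau-1)p_j)$, so that $\mathbb E\,\tau^{Z_S}=e^{\psi(S)}$. Define

$$
v_j:=\frac{\psi_j}{\ln(1+b)}+\frac{\kappa p_j}R .
$$

For every $r\ge0$,

$$
u_r\le\frac{\tau^r-1}b+\frac{\kappa r}R. \tag{14}
$$

For $r<R$, this follows from (12). For $r\ge R$, it follows from (13) and $1/b\le1\le\kappa r/R$.

Suppose that $v(S)<1$, and let $\xi:=\psi(S)/\ln(1+b)\in[0,1)$. By convexity, $\mathbb E\,\tau^{Z_S}=(1+b)^\xi\le1+b\xi$. Taking expectations in (14) gives

$$
\mathbb E\,u_{Z_S}\le\xi+\kappa\,p(S)/R=v(S)<1 .
$$

Hence $H\cup S$ is insufficient. This proves (i).

*Step 4: the weight of $T$.* We show that $\psi(T)\le2\ln(1+b)$. This is clear if $\tau=1$. Otherwise let $\sigma:=(1+\tau)/2$. By (13),

$$
\mathbb E\,\sigma^{Z_T}=1+(\sigma-1)\sum_{r\ge1}\sigma^{r-1}t_r\le1+b\,\frac{\sigma-1}{\tau-\sigma}=1+b .
$$

Since $1+(\tau-1)p_j\le(1+(\sigma-1)p_j)^2$, we obtain $e^{\psi(T)}\le(\mathbb E\,\sigma^{Z_T})^2\le(1+b)^2$. Together with (11), this gives $v(T)\le2+\kappa^2<10$.

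**Monotonicity and computation.** In all three cases, $v_j$ is a nonnegative nondecreasing function of $p_j$. The case distinction and the numbers $R$, $F_0/\epsilon$, $\tau$ and $b$ are obtained by exact rational arithmetic and have polynomial encoding length. The denominators $D$ in Case 1 and $\ln(1+b)$ in Case 3 are at least $\ln2$. The argument of the logarithm in (5) is at least $e^{-D}\ge\epsilon$. Polynomially many bits of precision therefore suffice. ∎

### B.3. Proof of Theorem 2

Intersect $H$ and $T$ with $N=N_i$. All coefficients outside $N\setminus H$ are set to zero. If $T=\varnothing$, take $w_j:=1$ on $N\setminus H$. This vector is light, and (6) holds because $H$ is insufficient.

Otherwise let $j_0$ be the first element of $T$ in the ranking. Apply Lemma 2 to $H':=H\cup\{j_0\}$ and $T':=T\setminus\{j_0\}$ to obtain $v$. For each $j\in N\setminus H$ ranked after $j_0$, compute a rational $\hat v_j\in[v_j,\,v_j+\frac1{2n}]$. Replace $\hat v_j$ by the largest of these values at or after $j$. Since $v$ is nonincreasing, the new values satisfy the same bounds, and they are nonincreasing. On $N\setminus H$, define

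$$
w_j:=\begin{cases}1,&j\text{ is ranked before }j_0,\\ \frac12,&j=j_0,\\ \min\{\frac12,\hat v_j\},&j\text{ is ranked after }j_0.\end{cases}
$$

This vector is nonincreasing and is at most $\frac12$ on $T$. Moreover, $w(T)\le\frac12+v(T')+\frac12\le11$. So $w$ is light.

To prove (6), let $x\in X$ and $S:=\{j\in N\setminus H:x_j=1\}$. The set $H\cup S$ is sufficient, so $S$ is nonempty. Let $j_1$ be its first element. If $j_1$ is ranked before $j_0$, then $w(S)\ge1$.

Otherwise every element of $S':=S\setminus\{j_1\}$ is ranked after $j_0$. The set $H'\cup S'$ either equals $H\cup S$ or arises from it by replacing $j_1$ with $j_0$. It is sufficient by the exchange property, so $v(S')\ge1$. If $v_j\le\frac12$ for all $j\in S'$, then $w(S)\ge v(S')\ge1$. If $v_j>\frac12$ for some $j\in S'$, then $w_{j_1}\ge w_j=\frac12$, and again $w(S)\ge1$. ∎

### B.4. Proof of Lemma 3

A light vector can be written as $w=\sum_J\omega_J\mathbf 1_J$, where $J$ ranges over the prefixes of $N_i\setminus H$, $\omega\ge0$ and $\sum_J\omega_J\le1$. By assumption, $12\bar x(J)-|T\cap J|<1$ for each $J$. Therefore

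$$
12\,w^\top\bar x-w(T)=\sum_J\omega_J\big(12\bar x(J)-|T\cap J|\big)<1 .
$$

Since $w(T)\le11$, we obtain $w^\top\bar x<1$. ∎

### B.5. Proof of Lemma 4

Choose a rational $h$ with $\ln(36\Delta)\le h\le\ln(36\Delta)+\frac14$. Set

$$
\alpha:=h+22,\qquad H:=\{j:\alpha\bar x_j\ge1\},\qquad y_j:=\alpha\bar x_j<1\quad(j\notin H).
$$

We construct a $\rho$-rounding with $\rho:=\alpha+1<\ln\Delta+27$. Whenever an item $i$ is fixed, we number $N_i\setminus H$ as $1,\dots,q$ in the order of its ranking.

*Step 1: a repair set for each item.* Let $s_l:=12\sum_{j\le l}\bar x_j$. The increments of this sequence are less than $1$, because $\alpha\ge12$. For $\zeta\in[0,1)$, consider the set

$$
\{l\in[q]:\lfloor s_l+\zeta\rfloor>\lfloor s_{l-1}+\zeta\rfloor\}.
$$

It contains $\lfloor s_l+\zeta\rfloor\ge\lfloor s_l\rfloor$ of the first $l$ elements, so it satisfies the condition of Lemma 3. For uniformly random $\zeta$, it contains $l$ with probability $12\bar x_l$. At most $q+1$ different sets arise, and we can list them. Let $T_i$ be the cheapest. Then $(H,T_i)$ is safe for item $i$, and

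$$
c(T_i)\le12\sum_{j\in N_i\setminus H}c_j\bar x_j. \tag{15}
$$

*Step 2: a sufficient condition for a random sample.* For $j\notin H$, let $z_j$ be independent Bernoulli variables with means $y_j$. Put $T_0:=\{j:z_j=1\}$.

Fix an item $i$. If $T_0$ meets $N_i$, let $j_0$ be the first element of $T_0\cap N_i$ and define

$$
Y:=\sum_{j<j_0}y_j,\qquad M:=\max_{j_0\le l\le q}\ \sum_{j=j_0+1}^l(y_j-2z_j)\ \ge0 .
$$

Otherwise put $Y:=\sum_{j\le q}y_j$ and $M:=0$. Let $E_i$ be the event $Y+M/2\ge h$.

We claim that $(H,T_0)$ is safe for item $i$ unless $E_i$ occurs. Let $w$ be light for $(i,H,T_0)$. If $T_0$ misses $N_i$, then $\sum_jw_jy_j\le Y$. Otherwise $w$ is nonincreasing and at most $\frac12$ from $j_0$ onward. Summation by parts gives

$$
\sum_{j>j_0}w_j(y_j-2z_j)\le M/2 .
$$

Also $\sum_{j<j_0}w_jy_j\le Y$ and $w_{j_0}(y_{j_0}-2z_{j_0})\le0$. In both cases,

$$
\alpha\,w^\top\bar x=\sum_jw_jy_j\le Y+M/2+2w(T_0)\le Y+M/2+22 .
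$$

Outside $E_i$ the right side is less than $\alpha$. This proves the claim.

*Step 3: the probability of $E_i$.* For every real $s$,

$$
\mathbb P[Y\ge s]\le e^{-s}. \tag{16}
$$

Indeed, for $s>0$ this event requires that some prefix has $y$-weight at least $s$, and that $T_0$ misses the shortest such prefix.

Now condition on the value of $j_0$. This determines $Y$ and leaves the later variables independent, with their original means. Since $1-e^{-3/2}>\frac34$,

$$
\mathbb E\,e^{\frac34(y_j-2z_j)}=e^{\frac34y_j}\big(1-y_j(1-e^{-3/2})\big)\le1 .
$$

Hence $\exp\big(\frac34\sum_{j=j_0+1}^l(y_j-2z_j)\big)$ is a supermartingale in $l$. By Appendix A.2,

$$
\mathbb P[M/2\ge s\mid j_0]\le e^{-3s/2}\qquad(s\ge0).
$$

The same bound holds trivially given that $T_0$ misses $N_i$. Let $\xi$ be an exponential variable of rate $\frac32$, independent of the sample. The conditional bound and (16) give

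$$
\mathbb P[E_i]\le\mathbb P[Y+\xi\ge h]\le\mathbb E\,e^{\xi-h}=3e^{-h}\le\frac1{12\Delta}. \tag{17}
$$

*Step 4: alteration.* Let $T$ be the union of $T_0$ and all $T_i$ for which $E_i$ occurs. Safety is preserved under enlargement, so $(H,T)$ is safe for every item. The cost of $T$ is at most

$$
\Phi:=c(T_0)+\sum_i\mathbf 1_{E_i}\,c(T_i).
$$

Each $j$ belongs to at most $\Delta$ of the sets $N_i$. Thus (15) and (17) give

$$
\mathbb E\,\Phi\le(\alpha+1)\sum_{j\notin H}c_j\bar x_j .
$$

Also $c(H)\le\alpha\sum_{j\in H}c_j\bar x_j$. Any outcome with $\Phi\le\mathbb E\,\Phi$ therefore satisfies $c(H\cup T)\le(\alpha+1)\,c^\top\bar x$.

*Step 5: derandomization.* We find such an outcome by the method of conditional expectations. It suffices to compute $\mathbb P[E_i]$ when some of the $z_j$ are fixed. The case in which $T_0$ misses $N_i$ is immediate. For each possible value of $j_0$, the number $Y$ is known, and $E_i$ fails to occur exactly when

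$$
\sum_{j=j_0+1}^lz_j>Y-h+\frac12\sum_{j=j_0+1}^ly_j\qquad\text{for all }l=j_0,\dots,q .
$$

The right sides are known rational numbers. A dynamic program whose state consists of $l$ and the number of selected elements computes the probability of this event exactly, in polynomial time. ∎

### B.6. Proof of Proposition 1

The claim is immediate if the algorithm stops in step 1, so assume that it does not.

*The steps are well defined.* In step 2 we have $c^\top\bar x=U/(\rho+1)$, and $H$ contains all sets of zero cost. Every cut is therefore supported on $P$. It is valid by Theorem 2, and it is nonzero because the problem is feasible. Thus $0<\lambda<\infty$. Since $(H,T)$ is safe and $w$ is light, we have $w^\top\bar x<1$.

*Running time.* Each replacement in step 3 multiplies $U$ by at most $\rho/(\rho+1)$. Initially $U=c(P)$, and we always have $U\ge\min_{j\in P}c_j$. Hence there are at most $(\rho+1)\ln\big(c(P)/\min_{j\in P}c_j\big)$ replacements. Step 4 is executed $K$ times. Each cut depends only on the instance and on $(i,H,T)$, so its encoding length is polynomial in the input size. Each $d_j$ is a product of at most $K$ rationals of polynomial length. The total time is therefore polynomial.

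*The lower bound.* Let $w^1,\dots,w^K$ be the cuts and $\lambda_1,\dots,\lambda_K$ the corresponding values of $\lambda$. Let $U^*$ be the cost of the returned solution. Define

$$
\Lambda:=\sum_t\lambda_t,\qquad L:=\max_{j\in P}\ \sum_t\frac{\lambda_tw^t_j}{c_j}.
$$

Every term $\lambda_tw^t_j/c_j$ lies in $[0,1]$, and for each $t$ it equals $1$ for some $j$. Hence $L\ge K/n>0$, and $\ln n\le L\gamma^2/2$.

When cut $t$ is added, the current value of $U$ is at least $U^*$. So $d(P)$ increases by

$$
\gamma\lambda_t\sum_{j\in P}\frac{d_jw_j^t}{c_j}
=\gamma\lambda_t\,\frac{(\rho+1)\,d(P)}U\,(w^t)^\top\bar x
\le\frac{\gamma\lambda_t(\rho+1)}{U^*}\,d(P).
$$

We also have $1+\gamma s\ge(1+\gamma)^s$ for $s\in[0,1]$. At termination, therefore,

$$
(1+\gamma)^L\le\max_{j\in P}d_j\le d(P)\le n\exp\Big(\frac{\gamma(\rho+1)\Lambda}{U^*}\Big).
$$

Taking logarithms and using $\ln(1+\gamma)\ge\gamma-\gamma^2/2$ gives

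$$
\frac{\gamma(\rho+1)\Lambda}{U^*}\ge L\Big(\gamma-\frac{\gamma^2}2\Big)-\ln n\ge L\gamma(1-\gamma).
$$

Since $1-\gamma=(\rho+1)/(\rho+2)$, we conclude that $\Lambda/L\ge U^*/(\rho+2)$.

*Reduction to $n$ cuts.* The dual program in step 6 is

$$
\max\Big\{\sum_t\mu_t:\ \sum_t\mu_tw^t\le c,\ \mu\ge0\Big\}.
$$

It is bounded, because the all-ones vector is feasible for the primal. The vector $\mu_t=\lambda_t/L$ is feasible for the dual and has value at least $U^*/(\rho+2)$. The dual has $n$ constraints besides nonnegativity, so an optimal vertex has at most $n$ positive entries. Applying weak duality to the corresponding cuts gives

$$
\min\{c^\top x:\ x\ge0,\ w^\top x\ge1\ \ \forall w\in W\}\ge\frac{U^*}{\rho+2}. \qquad ∎
$$
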